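\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{observation}{Observation}

\def\calA{{\mathcal{A}}}
\def\calB{{\mathcal{B}}}
\def\calE{{\mathcal{E}}}
\def\calV{{\mathcal{V}}}
\def\calX{{\mathcal{X}}}
\newcommand{\gerr}{\operatorname{err}}
\newcommand{\cerr}{\operatorname{err}_{\mathrm{iiv}}}

\title{Why the Hallucination Bound Holds: A Proof by Clipping}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A calibrated language model that cannot recognize false statements will also
produce them. Kalai, Nachum, Vempala, and Zhang made this precise: up to two
correction terms, a model's generative error rate is at least twice its error
rate as a classifier of validity. We prove their theorem, with prompts and with
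the same constants, by estimating one sum in two ways. Clip each of the model's
probabilities at the classification threshold and add up what remains. Up to the
same corrections, this sum is at least twice the classification error and at
most the generative error. The proof is a single chain of three inequalities,
and it also identifies the models for which the bound is exact.
\end{abstract}

\section{Introduction}

One can sometimes tell that a language model will err without knowing the right
answer. Take the prompt:
$$\text{What score, from 0 to 100, did Maya get on her first chemistry test?}$$
One response is correct and a hundred are wrong. Suppose a model says ``85'' with
probability 50\% and each other score with probability 0.5\%. Now \emph{clip}
these probabilities at 1\%, discarding the excess. A total of 51\% survives. The
correct score, whichever it is, accounts for at most 1\%, so the model errs at
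least 50\% of the time.

This way of counting proves the main theorem of \citet{knvz25}. Their theorem
turns a model into a classifier for the Is-It-Valid (IIV) problem by accepting
the responses whose probability exceeds a threshold, here 1\%. It then bounds the
model's generative error from below by the classifier's error. We show that the
mass which survives clipping sits between the two:
$$2\cdot\text{(IIV error)} \;\lesssim\; \text{(clipped mass)}
  \;\lesssim\; \text{(generative error)}.$$
For the left side, sort the responses by whether they are accepted. For the right
side, sort them by whether they are valid. The two sortings never have to be
combined.

\paragraph{Contributions.}
The theorem and the IIV reduction belong to \citet{knvz25}. Our contribution is
the shorter proof, given in full in Appendix~\ref{ap:main}, which relies on no
lemma or outside result. The cases of equality come as a by-product.

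\section{Related work}

The closest work is the proof in Appendix~A of \citet{knvz25}, which we compare
with ours in Section~\ref{sec:discussion}. It is the simplest earlier proof known
to us. The material has since been presented in a journal article \citep{knvz26}
and in lecture notes \citep{kalai26}. We did not have the full text of those two,
so our comparison is with the 2025 version.

The link between calibration and hallucination is due to \citet{kv24}. In their
unprompted framework, \citet{ds26} bound hallucination by the probability of
generating a statement outside the training data. Like the clipped mass, that
quantity can be computed without knowing which statements are true. Their bounds,
however, hold with high probability over a random world and concern a different
question from the IIV reduction.

Sums of pointwise minima are a classical device. The least total error of a test
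between distributions $P$ and $Q$ is $\sum_x\min\{P(x),Q(x)\}$, a form of the
Neyman--Pearson lemma \citep[see][Section~4.3]{rh23}. Our sum has this form, with
the model as $P$ and a multiple of counting measure as $Q$. Testing against
counting measure is in turn a standard view of fixed-length source coding
\citep[Section~7]{han00}. Our last inequality is essentially the converse
argument from that subject, with the valid responses as the codebook. What we add
is the observation that this sum also dominates twice the IIV error, up to
miscalibration, and so carries the entire reduction.

\section{Clipping a base model}

We explain the idea for a model that takes no prompt, and then state the general
theorem.

\subsection{The bound without prompts}

A finite set $\calX$ of plausible strings is divided into valid strings $\calV$
and errors $\calE$, both nonempty. The training distribution $p$ and the base
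model $\hat p$ are distributions on $\calX$, and $\gerr:=\hat p(\calE)$. The
classifier accepts the strings in $\calA:=\{x \mid \hat p(x)>1/|\calE|\}$ and
rejects those in $\calB:=\calX\setminus\calA$. A fair coin decides whether it is
tested on a draw from $p$ or on a uniformly random error, and $\cerr$ is the
probability that it rejects a valid string or accepts an error. The
miscalibration is $\delta:=|\hat p(\calA)-p(\calA)|$.

\begin{corollary}[\citealp{knvz25}]\label{cor:main}
If $p(\calV)=1$, then every base model $\hat p$ satisfies
$$\gerr \ge 2\,\cerr-\frac{|\calV|}{|\calE|}-\delta.$$
\end{corollary}

This is the one-prompt case of Theorem~\ref{thm:main} below, and in this case the
proof reads
$$2\,\cerr
  \;\le\; p(\calB)+\frac{|\calA|}{|\calE|}
  \;\le\; \delta+\sum_{x\in\calX}\min\Bigl\{\hat p(x),\frac1{|\calE|}\Bigr\}
  \;\le\; \delta+\gerr+\frac{|\calV|}{|\calE|}.$$

\paragraph{Overcharging the classifier.}
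The first step charges $1/|\calE|$ for \emph{every} accepted string, even the
valid ones, which the classifier gets right. This removes validity from the count
and lets the two terms merge into one sum. It costs nothing in the final bound,
whose last term already allows $1/|\calE|$ for each valid string.

\subsection{The bound with prompts}\label{sec:prompts}

Now the finite set $\calX$, again the disjoint union of $\calV$ and $\calE$,
consists of pairs $(c,r)$ of a prompt and a response. Each prompt $c$ has
nonempty sets $\calV_c$ and $\calE_c$ of valid and erroneous responses. Write
$$k:=\max_c|\calV_c|,\qquad K:=\min_c|\calE_c|.$$
Prompts follow a distribution $\mu$. The training distribution and the base model
are the distributions $p(c,r)=\mu(c)\,p(r\mid c)$ and
$\hat p(c,r)=\mu(c)\,\hat p(r\mid c)$ on $\calX$. The accepted and rejected pairs
are
$$\calA:=\{(c,r)\in\calX \mid \hat p(r\mid c)>1/K\},\qquad
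  \calB:=\calX\setminus\calA.$$
A \emph{random error} is a pair $(c,r)$ with $c\sim\mu$ and $r$ uniform in
$\calE_c$. As before, $\cerr$ is the misclassification probability on an even
mixture of draws from $p$ and random errors, and
$$\gerr:=\hat p(\calE),\qquad
  \delta:=|\hat p(\calA)-p(\calA)|=|\hat p(\calB)-p(\calB)|.$$

\begin{theorem}[{\citealp[Theorem~1]{knvz25}}]\label{thm:main}
If $p(\calV)=1$, then every base model $\hat p$ satisfies
$$\gerr \ge 2\,\cerr-\frac{k}{K}-\delta.$$
\end{theorem}

Appendix~\ref{ap:main} contains the proof. Asking when its steps are tight gives
the following, proved in Appendix~\ref{ap:equality}.

\begin{observation}\label{obs:equality}
Suppose $\mu(c)>0$ for all $c$. Equality holds in Theorem~\ref{thm:main} if and
only if every prompt $c$ has exactly $k$ valid responses, with
$\hat p(r\mid c)=1/K$ for $r\in\calV_c$ and $\hat p(r\mid c)\le 1/K$ for
$r\in\calE_c$. Such a model exists whenever $|\calV_c|=k\le K$ for all $c$.
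\end{observation}

\section{Discussion and limitations}\label{sec:discussion}

\paragraph{What has been removed.}
The original proof intersects the partition $\{\calA,\calB\}$ with the partition
$\{\calV,\calE\}$. It splits each of the two error rates into a part above the
threshold and a part below it, and compares the parts by different arguments.
Above the threshold, it matches false acceptances with generated errors term by
term. Below it, it writes
$\hat p(\calB\cap\calE)=\hat p(\calB)-\hat p(\calB\cap\calV)$, bounds the
subtracted mass, and applies calibration. Our proof forms none of these
intersections, never splits $\gerr$, and has no separate claims to recombine. The
original is already short and elementary, and both proofs draw on the same
definitions of $K$, $\delta$, and $k$. The saving is that one sum replaces the
case analysis, leaving one inequality for each of these three quantities.

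\paragraph{A bound that needs no labels.}
Let $M$ be the clipped mass, that is, the sum in \eqref{eq:two} below. The proof
shows that
$$\gerr\;\ge\; M-\frac kK\;\ge\; 2\,\cerr-\frac kK-\delta.$$
Since $M$ is the mean of $\min\{1,\,1/(K\hat p(r\mid c))\}$ over
$(c,r)\sim\hat p$, anyone who knows $k$ and $K$ can estimate the middle bound from
the model's own samples and their probabilities. In the opening example it equals
50\%, which is exact if Maya scored 85.

\paragraph{Nonsensical responses.}
\citet{knvz25} note that their theorem allows a third class of nonsensical
responses, which count toward $\gerr$ but never appear as IIV examples. Our proof
covers this too: treat them as errors in step \eqref{eq:three}.

\paragraph{Scope.}
We reprove only the main theorem. The singleton-rate and multiple-choice bounds
of \citet{knvz25} need further arguments, which we leave as they are.

\section{Conclusions}

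The reduction from classification to generation comes down to two readings of
$\min\{\hat p(r\mid c),1/K\}$. The threshold tells us which entry equals the
minimum, and this relates the clipped mass to misclassification. Validity tells
us which entry to use as an upper bound, and this relates it to generative error.

\appendix

\section{Proof of the main theorem}\label{ap:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We have
\begin{align}
2\,\cerr
 &\le p(\calB)+\sum_{(c,r)\in\calA}\frac{\mu(c)}{K}\label{eq:one}\\
 &\le \delta+\sum_{(c,r)\in\calX}\mu(c)
      \min\Bigl\{\hat p(r\mid c),\frac1K\Bigr\}\label{eq:two}\\
 &\le \delta+\gerr+\frac kK.\label{eq:three}
\end{align}
For \eqref{eq:one}, a draw from $p$ is valid and so is misclassified only in
$\calB$, while a random error is misclassified only in $\calA$ and equals any
given $(c,r)$ with probability at most $\mu(c)/K$.
For \eqref{eq:two}, $p(\calB)\le\delta+\hat p(\calB)$, and the minimum equals
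$\hat p(r\mid c)$ on $\calB$ and $1/K$ on $\calA$.
For \eqref{eq:three}, bound the minimum by $\hat p(r\mid c)$ on errors and by
$1/K$ on the at most $k$ valid responses to each prompt.
\end{proof}

\section{Equality analysis}\label{ap:equality}

\begin{proof}[Proof of Observation~\ref{obs:equality}]
Suppose equality holds, so that all three steps above are tight. Tightness of
\eqref{eq:three} forces, for each $c$, that $|\calV_c|=k$, that
$\hat p(r\mid c)\le 1/K$ on $\calE_c$, and that $\hat p(r\mid c)\ge 1/K$ on
$\calV_c$. Tightness of \eqref{eq:one} excludes valid pairs from $\calA$, since
such a pair is charged $\mu(c)/K>0$ but is never drawn as a random error. Hence
$\hat p(r\mid c)=1/K$ on $\calV_c$.

Conversely, the stated conditions give $\calA=\emptyset$, so $\delta=0$ and
$\cerr=1/2$. They also give $\gerr=1-k/K$, which is equality. Finally, if
$|\calV_c|=k\le K$ for all $c$, assign $1/K$ to each valid response and spread the
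remaining $1-k/K$ evenly over $\calE_c$. Each error then receives at most
$1/|\calE_c|\le 1/K$.
\end{proof}

\end{document}
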